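# Non-convergence of finite-dimensional approximations for mixed-integer optimization with differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hante and Schmidt gave conditions for the convergence of the optimal values of discretized ODE-constrained mixed-integer problems. These cover Runge–Kutta methods if the vector field is globally Lipschitz continuous. We determine how far this extends to smooth problems with bounded variables, bounded exact trajectories and a constraint qualification. Among methods with distinct nodes and no unused stages, convergence is guaranteed exactly for the explicit ones, and exactly for the mono-implicit ones if bounds are imposed on all grid values. A collocation method with $m$ interior nodes needs additional bounds at exactly $\lfloor m/2\rfloor$ of them. For gas pipe sizing with pressure bounds at the nodes, the implicit Euler approximation fails on an open set of data, on a triangle for every orientation of the arcs. In a choked pipe traversed against its orientation, the computed outlet pressure obeys a Cauchy limit law whose parameter is a complex solution of the pipe equation. Gauss methods with two or more stages fail on an open set of data even if the pressure bounds hold at every grid point.

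**Keywords:** optimization with differential equations, mixed-integer nonlinear programming, Runge–Kutta methods, spurious solutions, gas networks

## 1. Introduction

Design problems for gas and water networks combine discrete decisions with differential equations. The direct approach replaces each ordinary differential equation (ODE) by the equations of a one-step method. This gives a mixed-integer nonlinear program (MINLP), whose optimal value should approach the true one as the grid is refined.

Hante and Schmidt (2019) studied this question for constraints on the initial and terminal states. Their Theorem 2 assumes second-order conditions, stability of the integer feasible set, and a Lipschitz continuous increment function. Their Remark 3 obtains the last property for Runge–Kutta methods from a global Lipschitz condition on the vector field. They also give a pipe sizing instance in which the integer feasible set is unstable, and observe that an arbitrarily small change of the data repairs it.

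The gas equation is not globally Lipschitz continuous, and neither is any nonlinear polynomial field. The discrete equations may then have solutions far from every exact trajectory. A simulation can ignore them, but they are feasible points of the MINLP and can determine its global optimal value.

Spurious solutions are a classical topic in numerical dynamics; see Iserles, Peplow and Stuart (1991). The closest result is that of Humphries (1993): for locally Lipschitz fields, spurious fixed points and period-two solutions may exist for arbitrarily small steps, but become unbounded as the step size tends to zero. This suggests bounding the grid values, which we show to be insufficient. In optimal control, Hager (2000) found divergence caused by nonpositive weights, a different mechanism. Sharma et al. (2026) study failures due to truncation errors and assume a compact admissible set that includes the stage values.

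Our first contribution is to determine which bounds guarantee convergence on smooth, regular problems (Theorem 1). For methods with distinct nodes and no unused stages, no bounds are needed exactly if the method is explicit. Bounds on the grid values suffice exactly if it is mono-implicit in the sense of Cash and Singhal (1982). For collocation we find the exact number of additional stage bounds. The counterexamples are polynomial and have a stable integer feasible set.

Our second contribution concerns the implicit Euler model of a gas pipe used by Hante and Schmidt, which also appears in Mehrmann, Schmidt and Stolwijk (2018). Suppose that gas flows against the orientation of a pipe that is too narrow to carry it. We show that the computed outlet pressure has an explicit Cauchy limit law (Theorem 2). The proof uses that real rational self-maps of the upper half-plane preserve Cauchy distributions; see Letac (1977) and, for Newton's method, Chin, Jung and Markowsky (2019). Convergence of compositions of such maps inside the half-plane is treated by Anshelevich and Williams (2014).

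We then identify the problem that is actually approximated on any network of horizontal pipes with subsonic node pressures, given a small coupling tolerance (Theorem 3). Without a tolerance, we give instances of non-convergence that no small perturbation repairs (Theorems 4 and 5).

Section 2 states the problem and Section 3 classifies the methods. Section 4 treats a single pipe, Section 5 treats pipe sizing, and Section 6 concludes.

## 2. Problem statement

We consider
$$
\begin{aligned}
\min_{x,y,z}\quad & f(x,y,z(0),z(1))\\
\text{s.t.}\quad & g(x,y,z(0),z(1))\le 0,\qquad h(x,y,z(0),z(1))=0,\\
& \dot z(t)=\psi(t,z(t),x,y),\quad t\in(0,1),\qquad z(0)=\psi_0(x,y),
\end{aligned}\tag{1}
$$
where $x$ is a real vector and $y$ belongs to a finite set $\mathcal Z$ of integer vectors. The optimal value is $\varphi$, and $\mathcal F_y$ is the set of feasible $y$. Infeasible problems have value $+\infty$.

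Fix an $s$-stage Runge–Kutta method with coefficient rows $a_1,\dots,a_s\in\mathbb R^s$, nodes $c_i=\sum_j a_{ij}$, and weights $b\in\mathbb R^s$ with $\sum_j b_j=1$. Put $a_0:=b$, $\tau=1/N$ and $t_n=n\tau$. The Cauchy problem is replaced by $z_0=\psi_0(x,y)$ and, for $n=0,\dots,N-1$,
$$
\begin{aligned}
K_{n,i}&=\tau\,\psi(t_n+c_i\tau,Z_{n,i},x,y), && i=1,\dots,s,\\
Z_{n,i}&=z_n+\sum_{j=1}^s a_{ij}K_{n,j}, && i=0,\dots,s,\\
z_{n+1}&=Z_{n,0}.
\end{aligned}\tag{2}
$$
For a set $B\subseteq\{0,\dots,s\}$ and a radius $R$, we add the constraints
$$
\|Z_{n,i}\|_\infty\le R,\qquad i\in B,\quad n=0,\dots,N-1.\tag{3}
$$
Thus $B=\emptyset$ is the formulation of Hante and Schmidt, and $B=\{0\}$ bounds the grid values. The resulting MINLP has optimal value $\varphi(\tau)$ and integer feasible set $\mathcal F_y(\tau)$.

**Assumption 1**

(a) The functions $f,g,h,\psi,\psi_0$ are defined everywhere and are twice continuously differentiable in their continuous arguments.

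(b) The constraints include bounds that confine $x$ to a compact box $X$. For $(x,y)\in X\times\mathcal Z$, the exact trajectory exists on $[0,1]$ and satisfies $\|z(t)\|_\infty<R$.

(c) For each $y\in\mathcal F_y$, the problem in $x$ obtained by eliminating $z$ has a global minimizer at which the linear independence constraint qualification (LICQ) holds.

We call the method *reliable with bounds $B$* if $\varphi(\tau)\to\varphi$ for every problem and radius that satisfy Assumption 1.

## 3. Convergence of MINLPs with Runge–Kutta constraints

Let $e_1,\dots,e_s$ be the unit vectors. Start with the span of $\{a_i:i\in B\}$, and add $e_i$ whenever $i\ge1$ and $a_i$ lies in the current space. The process ends with a subspace $W$. We call
$$
T=\{i\in\{1,\dots,s\}:a_i\in W\}
$$
the set of *controlled* stages.

**Lemma 1** *If all stages are controlled, the method is reliable with bounds $B$.*

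*Proof.* By continuous dependence, we may enlarge $X$ slightly while keeping the trajectory bound in Assumption 1(b).

Consider all solutions of a single step of (2), (3) with $\|z_n\|_\infty\le R$, $(x,y)\in X\times\mathcal Z$, and arbitrary $n<N$. The vectors $w$ for which $\sum_jw_jK_{n,j}$ is bounded over this family form a subspace $W'$. It contains $a_i$ for $i\in B$. If $i\ge1$ and $a_i\in W'$, then $Z_{n,i}$ is bounded, so $K_{n,i}$ is bounded and $e_i\in W'$. Hence $W\subseteq W'$, and all stage values have norm at most some $M\ge R$.

Multiply $\psi$ by a smooth, compactly supported function of $z$ that equals one for $\|z\|_\infty\le M$. The new field is globally Lipschitz in $z$, uniformly in the other arguments that occur. For small $\tau$, its Runge–Kutta equations have a unique solution. This solution is continuous in $x$, and its grid and stage values converge uniformly to the exact trajectory (Hairer, Nørsett and Wanner, 1993, Sections II.3 and II.7). Their norms are eventually below $R$, so it solves (2), (3). Conversely, induction on $n$ shows that every solution of (2), (3) coincides with it.

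After eliminating the states, the objective and constraints of the MINLP are therefore continuous and converge uniformly on $X\times\mathcal Z$. Compactness gives $\liminf\varphi(\tau)\ge\varphi$.

If $\varphi<\infty$, take an optimal $(x^*,y^*)$ at which LICQ holds. Let $E(x)$ collect the equality and active inequality constraints, and let $E_\tau$ be its discrete counterpart. There is a continuous map $\chi$ on a small closed ball around zero with $\chi(0)=x^*$ and $E(\chi(e))=e$. The map $e\mapsto e-E_\tau(\chi(e))$ tends uniformly to zero. By Brouwer's theorem it has a fixed point $e_\tau\to0$. Then $\chi(e_\tau)\to x^*$ is feasible for small $\tau$, and $\limsup\varphi(\tau)\le\varphi$. □

**Lemma 2** *Suppose that the nodes are distinct and that $b_j\ne0$ for some $j\notin T$. Then there is a polynomial problem with one continuous variable, one binary variable and three states that satisfies Assumption 1 with $R=1$ and has*
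$$
\mathcal F_y(\tau)=\mathcal F_y,\qquad \varphi(\tau)=\tfrac12,\qquad \varphi=1\qquad\text{for every }N.
$$

*Proof.* Since $a_i\notin W$ for $i\notin T$, there is $k\in W^\perp$ such that $\alpha_i:=a_i\cdot k\neq0$ for all stages $i\notin T$. We have $\alpha_i=k_i=0$ for $i\in T$, and $\alpha_i=0$ for $i\in B$. Put $k'=\delta e_j$, with $\delta>0$ so small that $|a_i\cdot k'|\le1$ for $i=0,\dots,s$.

The points $(\alpha_i,(1-c_i)\alpha_i)$, $i\notin T$, are distinct. Choose a polynomial map $P:\mathbb R^2\to\mathbb R^3$ with
$$
P\big(\alpha_i,(1-c_i)\alpha_i\big)=\big(k_i/\alpha_i,\;k_i/\alpha_i^2,\;k_i'/\alpha_i\big),\qquad i\notin T.
$$
For $z=(u,\zeta,v)$ with $z(0)=0$, consider
$$
\dot u=y\zeta P_1,\qquad \dot\zeta=y\zeta^2P_2,\qquad \dot v=y\zeta P_3,\tag{4}
$$
where $P$ is evaluated at $(u,(1-t)\zeta)$. The problem is
$$
\min\ (x-1)^2+\tfrac12y\quad\text{s.t.}\quad (4),\quad \delta b_jx=v(1),\quad -2\le x\le2,\quad y\in\{0,1\}.
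$$
The exact trajectory is zero. Hence $x=0$ for both values of $y$, Assumption 1 holds, and $\varphi=1$. For $y=0$, the discrete trajectory is also zero and the cost is $1$.

For $y=1$, use the zero solution in the first $N-1$ steps. In the last step take
$$
K_i=(k_i,Nk_i,k_i'),\qquad Z_i=(\alpha_i,N\alpha_i,a_i\cdot k').
$$
If $i\in T$, both $K_i$ and the vector field at $Z_i$ vanish. If $i\notin T$, then $(1-t)\zeta=(1-c_i)\alpha_i$ at $t=1-\tau+c_i\tau$, so (2) holds by the choice of $P$. The bounds (3) hold because $\alpha_i=0$ for $i\in B$. The terminal value of $v$ is $\delta b_j$. Thus $x=1$ is feasible, with the least possible cost $1/2$. □

The method is *explicit* if, after renumbering the stages, $a_i\in\operatorname{span}\{e_1,\dots,e_{i-1}\}$ for all $i\ge1$. It is *mono-implicit* if, after renumbering, $a_i\in\operatorname{span}\{b,e_1,\dots,e_{i-1}\}$. A nonempty set $J$ of stages is *unused* if $b_j=0$ and $a_{ij}=0$ for all $j\in J$ and $i\notin J$.

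**Theorem 1** *In (a) and (b), suppose that the method has distinct nodes and no unused stages.*

*(a) The method is reliable with $B=\emptyset$ if and only if it is explicit.*

*(b) It is reliable with $B=\{0\}$ if and only if it is mono-implicit.*

*(c) Consider a collocation method with nodes in $[0,1]$, of which $m$ lie in $(0,1)$, and let $0\in B$. It is reliable if and only if $B$ contains at least $\lfloor m/2\rfloor$ of the stages with nodes in $(0,1)$.*

*In every unreliable case there is a counterexample as in Lemma 2.*

*Proof.* In (a) and (b), the stated property says precisely that all stages are controlled, so Lemma 1 gives sufficiency. Suppose that some stage is uncontrolled. If $b$ were supported in $T$, then $W=\operatorname{span}\{e_i:i\in T\}$, and the complement of $T$ would be unused. Hence Lemma 2 applies.

For (c), identify $k\in\mathbb R^s$ with the polynomial $u$ of degree at most $s$ such that $u(0)=0$ and $u'(c_i)=k_i$. Then $a_i\cdot k=u(c_i)$ and $b\cdot k=u(1)$.

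Let $J$ consist of the stages in $B$ with interior nodes. Let $T_0$ consist of $J$ and the stages with nodes $0$ or $1$. The latter have rows $0$ or $b$, so
$$
W_0:=\operatorname{span}\{b,a_i,e_i:i\in T_0\}\subseteq W.
$$
Let $\nu_0,\nu_1\in\{0,1\}$ indicate whether $0$ and $1$ are nodes. Then $W_0^\perp$ consists of the polynomials of degree at most $s$ that are divisible by
$$
\Omega(t)=t^{1+\nu_0}(1-t)^{1+\nu_1}\prod_{i\in J}(t-c_i)^2,\qquad \deg\Omega=s-m+2+2|J|.
$$
If $|J|\ge\lfloor m/2\rfloor$, this degree exceeds $s$. Then $W=\mathbb R^s$ and Lemma 1 applies.

Otherwise $\Omega\in W_0^\perp$. Since $\Omega(c_i)\ne0$ for $i\notin T_0$, these rows $a_i$ are not in $W_0$. Hence $W=W_0$ and $T=T_0$. The polynomial $\Omega(t)/(t(1-t))$ has degree at most $s-2$, so the quadrature rule with weights $b$ integrates it exactly. Its integral is positive, and it vanishes at the nodes of $T$. Thus $b_j\ne0$ for some $j\notin T$, and Lemma 2 applies. □

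**Corollary 1** *A collocation method with nodes in $[0,1]$ that is reliable with $B=\{0\}$ has order at most four. The Hermite–Simpson method attains this bound.*

*Proof.* By Theorem 1(c), the nodes lie in $\{0,c,1\}$ for some $c\in(0,1)$. The quadrature rule then gives zero for $t(1-t)(t-c)^2$, which excludes order five. The Hermite–Simpson method has nodes $0,\frac12,1$ and order four. □

**Remark 1** The examples in Lemma 2 satisfy all hypotheses of Hante and Schmidt (2019, Theorem 2) except their Assumption 2 on the increment function. In particular, the second-order condition is vacuous and no inequality is active. The algebraic side of Corollary 1 is related to the stage order bound for mono-implicit methods of Burrage, Chipman and Muir (1994).

## 4. Discretized flow through a choked pipe

Stationary flow in a horizontal pipe of length $L$ and diameter $D$ satisfies
$$
p'\Big(1-\frac{\sigma^2}{p^2}\Big)=-\operatorname{sgn}(q)\frac{\lambda\sigma^2}{2Dp},\qquad \sigma=\frac{4c|q|}{\pi D^2}.\tag{5}
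$$
Here $p$ is the pressure, $q$ the mass flow, $\lambda$ the friction coefficient and $c$ the speed of sound. The flow is subsonic if $p>\sigma$.

For $q\ne0$, put $\xi=p/\sigma$ and $\ell=\lambda L/(2D)$. In a coordinate $t\in[0,\ell]$ that increases in the direction of flow,
$$
\dot\xi=-\gamma(\xi),\qquad \gamma(\xi)=\frac{\xi}{\xi^2-1}=\frac12\Big(\frac1{\xi-1}+\frac1{\xi+1}\Big).\tag{6}
$$
The function
$$
U(\xi)=\tfrac12(\xi^2-1)-\log\xi
$$
satisfies $U'=1/\gamma$, so it decreases at unit rate along solutions. It is nonnegative on $(0,\infty)$ and increases from $0$ to $\infty$ on $[1,\infty)$. An inlet value $\xi>1$ therefore has a subsonic outlet value exactly if $U(\xi)>\ell$. Otherwise we call the pipe *choked*.

The implicit Euler scheme for (5) can be written as
$$
p_n=p_{n+1}+\operatorname{sgn}(q)\,\eta\,\frac{\sigma^2p_{n+1}}{p_{n+1}^2-\sigma^2},\qquad \eta=\frac{\ell}{N}.\tag{7}
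$$
For $q<0$ the inlet pressure is $p_N$, and (7) is the explicit Euler method for (6).

More generally, let $F_N(\xi)$ be the result of $N$ steps of size $\eta$ of an explicit Runge–Kutta method for (6). For $w$ in the upper half-plane $\mathbb H$, let
$$
\omega(w,J)=\frac1\pi\int_J\frac{\operatorname{Im}w}{|t-w|^2}\,\mathrm dt
$$
be the Cauchy distribution with location $\operatorname{Re}w$ and scale $\operatorname{Im}w$. We extend $U$ to $\mathbb H$ using the principal logarithm.

**Theorem 2** *Suppose that the method is explicit and that all $a_{ij}$ and $b_j$ are nonnegative. Let $I=\{\xi>1:U(\xi)<\ell\}$. For $\xi\in I$, the equation*
$$
U(w)=U(\xi)-\ell\tag{8}
$$
*has exactly one solution $w(\xi)\in\mathbb H$. For every interval $J$ and every $\rho\in L^1(I)$,*
$$
\lim_{N\to\infty}\int_I\rho(\xi)\,\mathbf 1_J(F_N(\xi))\,\mathrm d\xi=\int_I\rho(\xi)\,\omega(w(\xi),J)\,\mathrm d\xi.\tag{9}
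$$
*For almost every $\xi\in I$, every real number is an accumulation point of $(F_N(\xi))_N$.*

*Proof.* We have $\operatorname{Im}U(w)=\operatorname{Re}w\operatorname{Im}w-\arg w$. On $\mathbb H$ this vanishes exactly if $\theta=2\arg w\in(0,\pi)$ and $|w|^2=\theta/\sin\theta$. Along this curve,
$$
2U(w)=\theta\cot\theta-1-\log(\theta/\sin\theta)
$$
decreases strictly from $0$ to $-\infty$. This proves the assertion on (8).

By (6), $\operatorname{Im}\gamma<0$ on $\mathbb H$. On the convex set $\{\operatorname{Im}z\ge\delta\}$ with $\delta>0$, we have $|\gamma|\le\delta^{-1}$ and $|\gamma'|\le\delta^{-2}$. Exact complex trajectories starting in this set remain in it. So do all numerical grid and stage values, because the coefficients are nonnegative. The usual convergence estimate for Lipschitz fields gives
$$
F_N(z)\to\Phi(z)\in\mathbb H\qquad(z\in\mathbb H),
$$
where $\Phi$ is the exact time-$\ell$ flow. It satisfies $U(\Phi(z))=U(z)-\ell$.

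Let $z\to\xi\in I$ within $\mathbb H$. Then $U(\Phi(z))$ tends to a negative real number. A cluster point of $\Phi(z)$ cannot be $0$ or $\infty$, where $|U|\to\infty$. It cannot be a positive number, where $U\ge0$, or a negative number, where $\operatorname{Im}U=-\pi$. Therefore $\Phi(z)\to w(\xi)$.

Each $F_N$ is a nonconstant real rational function that maps $\mathbb H$ into itself. Thus $\omega(F_N(\cdot),J)$ is bounded and harmonic, with boundary values $\mathbf 1_J\circ F_N$ outside a finite set. It is the Poisson integral of these boundary values (Garnett, 2007, Chapter I).

Let $\chi$ be a weak-$*$ cluster point of $\mathbf 1_J\circ F_N$ in $L^\infty(\mathbb R)$. Testing against Poisson kernels shows that the Poisson integral of $\chi$ is $\omega(\Phi(\cdot),J)$. By Fatou's theorem, for almost every $\xi\in I$,
$$
\chi(\xi)=\lim_{\varepsilon\searrow0}\omega(\Phi(\xi+\mathrm i\varepsilon),J)=\omega(w(\xi),J).
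$$
All cluster points agree on $I$, which proves (9).

Finally, let $J$ have distinct rational endpoints, and let $S\subseteq I$ be the set on which $F_N\notin J$ for all $N\ge N_0$. Since $\omega(w(\xi),J)>0$, equation (9) with $\rho=\mathbf 1_S$ shows that $S$ is null. A countable union over $J$ and $N_0$ completes the proof. □

**Remark 2** The law is the same for the explicit Euler method, Heun's method and the classical fourth-order method. The sign condition cannot be dropped. For $a_{21}=-2$ and $b=(0,1)$, the second stage is $Y=\xi+2\eta\gamma(\xi)$. For $\xi>1$, the decrement satisfies
$$
0<\eta\gamma(Y)<\frac{\eta}{Y-1}<\frac1{2\gamma(\xi)}<\xi-1,
$$
so $1<F_N(\xi)<\xi$ for all $N$.

For Euler's method, any subsonic outlet value can be reached exactly by a small change of the inlet value, along a trajectory that barely leaves the subsonic range.

**Lemma 3** *Consider the explicit Euler method. Let $\xi>1$ satisfy $U(\xi)\le\ell$, and let $\delta>0$. For large $N$ there are continuous functions $\Psi_N:[1+\delta,\infty)\to(1,\infty)$ with*
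$$
F_N(\Psi_N(z))=z,\qquad \Psi_N(z)\to\xi\quad\text{uniformly in }z.
$$
*All values of this trajectory before the last lie in $[1-o(1),\xi+o(1)]$, uniformly in $z$.*

*Proof.* The step map $z\mapsto z-\eta\gamma(z)$ is an increasing bijection from $(0,1)$ onto $(0,\infty)$, and from $(1,\infty)$ onto $\mathbb R$. Denote the respective inverses by $\mu$ and $\beta$. From $\eta\mu/(1-\mu^2)=z-\mu$ we get
$$
0<1-\mu(z)\le\eta/(z-1)\qquad(z>1).\tag{10}
$$

For $z\ge1$, put $d=\beta(z)-z=\eta\gamma(\beta(z))>0$. Then $d^2\le d(\beta(z)-1)\le\eta$. Since $U'(\beta(z))d=\eta$ and $0<U''\le2$ on $[1,\infty)$,
$$
\eta-\sqrt\eta\,d\le U(\beta(z))-U(z)\le\eta.
$$
For $z\le1$ we have $1<\beta(z)\le\beta(1)$, so $0<U(\beta(z))\le\eta$. Summing the upper bounds shows that the first $N$ iterates of such a $z$ are bounded independently of $N$. Summing the lower bounds then gives
$$
U(\beta^j(z))=j\eta+O(\sqrt\eta)\qquad\text{uniformly for }z\le1,\ 1\le j\le N.\tag{11}
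$$

Write $\ell=t_0+\dots+t_k$ with $t_0=U(\xi)$ and $0<t_i\le U(\xi)$. Choose integers $j_i$ with sum $N$ and $j_i\eta\to t_i$, and put
$$
S_i=\beta^{j_i-1}\circ\mu,\qquad \Psi_N=S_0\circ\dots\circ S_k.
$$
This is a composition of $N$ inverse steps. By (11), $S_i$ converges uniformly to the number in $(1,\xi]$ at which $U$ equals $t_i$. For $i=0$ this number is $\xi$. The bounds on the trajectory follow from (10) and (11). □

## 5. Case study: optimal sizing of gas pipeline networks

We use the model of Hante and Schmidt (2019, Section 5). Each arc $a=(u,v)$ of a directed graph receives a diameter from a finite set, and the total cost is minimized. The flows satisfy Kirchhoff's law for given supplies and demands. Flows and node pressures lie in given compact intervals. On every arc, (5) holds with $p_a(0)=p_u$ and $p_a(L_a)=p_v$.

We assume that the lower pressure bounds at both ends of each arc exceed $\sigma_a$ for all admissible flows and diameters. Until Theorem 5, every arc is discretized by (7) with $N$ steps.

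Hante and Schmidt suggest regularization as a way to stabilize the integer feasible set. Let $\varphi(\tau,\varepsilon)$ be the optimal value when the coupling conditions are relaxed to
$$
|p_{a,0}-p_u|\le\varepsilon,\qquad |p_{a,N}-p_v|\le\varepsilon.
$$
Define the *modified problem* from the exact one by dropping the pipe equation of $a=(u,v)$ whenever
$$
q_a<0\quad\text{and}\quad U(p_v/\sigma_a)\le\ell_a.\tag{12}
$$
Such a pipe may even raise the pressure at no cost. Denote the optimal value of the modified problem by $\varphi^\sharp$.

**Theorem 3** *For every such network there is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$,*
$$
\varphi(\tau,\varepsilon)=\varphi^\sharp\qquad\text{for all sufficiently small }\tau.
$$

*Proof.* Take a feasible point of the modified problem, and keep its diameters, flows and node pressures. On arcs satisfying (12), apply Lemma 3 with $\xi=p_v/\sigma_a$ and $z=p_u/\sigma_a$. On the other arcs, iterate (7) from $p_{a,N}=p_v$. For any fixed $\varepsilon>0$, the relaxed coupling conditions hold for large $N$.

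Conversely, suppose that a choice of diameters is feasible along sequences $\varepsilon\to0$ and $N\to\infty$. Pass to a subsequence along which flows and node pressures converge. If (12) fails for an arc in the limit, the exact solution starting from $p_v$ exists along the whole arc and stays subsonic. Near this solution the vector field is continuously differentiable in $(p,q)$. The explicit recursion (7) therefore converges to it, and its other end value is $p_u$. Thus the diameters are feasible for the modified problem.

Each remaining choice of diameters is therefore infeasible once $\varepsilon$ and $\tau$ are small enough. There are finitely many choices. □

We now return to exact coupling and use the following data:

- $c=340$ m/s, $\lambda=0.01$, and $L=100$ km for every pipe;
- a narrow diameter of $0.5$ m and a wide one of $1$ m, with costs $C_1<C_2$ per unit length;
- node pressures in $[40,70]$ bar and flows in $[-400,400]$ kg/s.

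In these units, a narrow pipe has $\sigma\approx0.017316|q|$ and $\ell=1000$. A wide pipe has $\sigma\approx0.004329|q|$ and $\ell=500$. The exact pipe equation is
$$
p_{\rm in}^2-p_{\rm out}^2=2\sigma^2\big(\ell+\log(p_{\rm in}/p_{\rm out})\big)=:\kappa q^2.\tag{13}
$$
For pressures in $[40,70]$, we have $\kappa\in(0.599,0.601)$ for a narrow pipe and $\kappa\in(0.0187,0.0188)$ for a wide one. In particular, a narrow pipe carries less than $75$ kg/s.

**Theorem 4**

*(a) Let a single pipe carry $80$ kg/s against its orientation. Then $\varphi=LC_2$, but $\varphi(\tau)=LC_1$ for all small $\tau$.*

*(b) In the same instance, fix the inlet pressure $p\in[45,60]$. Again $\varphi=LC_2$. For almost every $p$, the sequence $\varphi(1/N)$ takes both values $LC_1$ and $LC_2$ infinitely often. If $p$ has a probability density $\rho$, then, with $\sigma$ and $w$ those of the narrow pipe,*
$$
\lim_{\tau\to0}\operatorname{Prob}\big(\varphi(\tau)\ne\varphi\big)=\int_{45}^{60}\rho(p)\,\omega\big(\sigma w(p/\sigma),[40,70]\big)\,\mathrm dp>0.
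$$

*(c) Consider a triangle with one entry and two exits, each withdrawing $150$ kg/s. For every orientation of the arcs,*
$$
\varphi=L(C_1+2C_2),\qquad \varphi(\tau)\le L(2C_1+C_2)\quad\text{for all small }\tau.
$$

*The non-convergence persists under all sufficiently small perturbations of the data that keep supply and demand balanced. Parts (a) and (c) also hold if all grid pressures are confined to $[1.3,70]$ bar.*

*Proof.* In (a) and (b), equation (13) shows that only the wide pipe is feasible. The narrow pipe has $\sigma\approx1.3853$ and $U(60/\sigma)<939$, so it is choked for inlet pressures up to $60$.

Part (a) follows from Lemma 3 with $\xi=60/\sigma$ and $z=50/\sigma$.

In (b), the exact outlet pressure of the wide pipe lies strictly within its bounds, uniformly in $p$. The wide pipe is therefore feasible for large $N$. The narrow pipe is feasible exactly if $\sigma F_N(p/\sigma)\in[40,70]$. Theorem 2 gives both assertions.

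For (c), call the entry $0$ and the exits $1$ and $2$. Two narrow pipes carry less than $150$ kg/s together. Every node must therefore meet a wide pipe, and at least two wide pipes are needed.

Two suffice. Make the pipes at node $0$ wide and put $p_0=60$. Send $r\in[-20,20]$ from node $1$ to node $2$, so that the wide pipes carry $150+r$ and $150-r$. By (13), they determine $p_1,p_2\in(55,60)$, and the solution in the cross pipe starting from $p_1$ exists. For $r=20$ we have $p_1<p_2$, and this solution ends below $p_1$. For $r=-20$ both inequalities are reversed. By continuity, it ends at $p_2$ for some $r$.

For the discrete problem we may assume, by symmetry, that the cross arc is oriented from $2$ to $1$. Make only the pipe between $0$ and $1$ wide. Send $290$ from $0$ to $1$, $10$ from $0$ to $2$, and $140$ from $1$ to $2$.

Let $p_0$ vary in $[60,65]$. By (13), the exact outlet pressure at node $1$ moves from below $46$ to above $51$, and the one at node $2$ stays in $(59,65)$. Both pipes at node $0$ are uniformly subsonic. For either orientation, cutting off the field as in Lemma 1 gives discrete outlet pressures $p_1^N(p_0)$ and $p_2^N(p_0)$ that are continuous and converge uniformly to the exact ones.

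The cross pipe has $\sigma\approx2.424$ and is choked at inlet pressure $48$. Take $\Psi_N$ from Lemma 3 with $\xi=48/\sigma$ and $\delta=1$. It remains to solve
$$
p_1^N(p_0)=\sigma\,\Psi_N\big(p_2^N(p_0)/\sigma\big).
$$
The right-hand side tends uniformly to $48$, so the intermediate value theorem gives a solution for large $N$.

All numerical comparisons used above hold with a margin and survive small perturbations. Finally, both choked pipes have $\sigma>1.3$, so Lemma 3 gives the assertion on the grid pressures. □

For an inlet pressure near $50$ bar, the limit in (b) is about $0.08$.

The Euler trajectories above pass below the sonic pressure, so imposing the node bounds at every grid point excludes them. Theorem 1(c) shows that grid bounds do not make higher-order Gauss methods reliable. They fail on the gas equation as well.

**Theorem 5** *Let a single pipe with the above data carry $80$ kg/s in either direction. Discretize it by the Gauss method with $s\ge2$ stages, and confine all grid pressures to $[40,70]$ bar, leaving the stage values free. Then*
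$$
\varphi(\tau)=LC_1<LC_2=\varphi\qquad\text{for all small }\tau.
$$
*This persists under small perturbations of the data.*

*Proof.* We construct a feasible trajectory for the narrow pipe. The Gauss nodes are symmetric, so we may work in the direction of flow. A step from $\xi$ is given by a polynomial $u$ of degree at most $s$ with
$$
u(0)=\xi,\qquad u'(c_i)\big(u(c_i)^2-1\big)+\eta\,u(c_i)=0,\quad i=1,\dots,s.\tag{14}
$$
The next grid value is $u(1)$. For $\eta>0$, (14) excludes $u(c_i)=\pm1$ and is equivalent to collocation for (6). It suffices to consider $\xi\in[28,51]$.

Let $P_s$ be the Legendre polynomial, and put
$$
Q(t)=P_s(2t-1)\quad(s\text{ even}),\qquad Q(t)=\frac{P_s(2t-1)}{2t-1}\quad(s\text{ odd}).
$$
Then $Q(0)=Q(1)=1$. The polynomial $Q$ has a simple zero at every node, except at $\frac12$ for odd $s$. In that case $Q'(\frac12)=0$, and $r:=Q(\frac12)=P_s'(0)$ satisfies $|r|=s!!/(s-1)!!\ge\frac32$. The Gauss weight at $\frac12$ is $r^{-2}$.

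Hence $u_0=1+(\xi-1)Q$ solves (14) for $\eta=0$. For odd $s$, its middle value $Y=1+r(\xi-1)$ satisfies $|Y-1|>40$.

Let $v$ lie in the kernel of the linearization of (14) at $u_0$. Then $v$ vanishes at $0$ and at the zeros of $Q$. For even $s$ this gives $v=0$. For odd $s$, it makes $v$ a multiple of $tQ(t)$, and the remaining condition $v'(\frac12)=0$ again gives $v=0$. The implicit function theorem therefore yields solutions $u=u_0+O(\eta)$, uniformly in $\xi$. In particular, $u(1)=\xi+O(\eta)$.

Gauss quadrature is exact for $(u-1)u'$. Using (14), we obtain
$$
(u(1)-1)^2-(\xi-1)^2=-2\eta\sum_{i=1}^s b_i\frac{u(c_i)}{u(c_i)+1}=-\eta\,\vartheta(\xi)+O(\eta^2).\tag{15}
$$
Here $\vartheta=1$ for even $s$. For odd $s$,
$$
\vartheta=1+r^{-2}\,\frac{Y-1}{Y+1}\in(1,1.47).
$$

Start at $69$ bar and use these steps. For large $N$, the pressure decreases in each step, and $(p-\sigma)^2$ falls by at most $\frac32\sigma^2\eta$. Over all steps this amounts to at most
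$$
\tfrac32\sigma^2\ell<2900<(69-\sigma)^2-(40-\sigma)^2.
$$
By induction, all $N$ steps exist and all grid pressures lie in $(40,69]$. The inequalities are strict, so the argument also applies to nearby data. □

For even $s$, summing (15) gives $(p_{\rm in}-\sigma)^2-(p_{\rm out}-\sigma)^2=\sigma^2\ell$ in the limit. The grid values thus approach a smooth, monotone, subsonic profile with about half the true loss in (13).

## 6. Conclusion

Without a global Lipschitz condition, convergence of the direct approach depends on which discrete variables are bounded. For smooth, regular problems, Theorem 1 gives the exact requirement for collocation with bounded grid values. It also settles the cases of no bounds and of grid bounds for all methods with distinct nodes and no unused stages. Necessity for methods with repeated nodes is not addressed here.

In pipe sizing, the integer feasible set can be unstable on open sets of data. For the implicit Euler model, neither grid refinement, a different orientation of the arcs, nor a small coupling tolerance removes this effect in general. These statements concern global optimal values; a local solver need not find the spurious points. On fine grids, the cut-off argument of Lemma 1 excludes such points if all grid and stage pressures are confined to a compact subsonic range.
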